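# Almost sure finite-time stabilization of a 1-D wave equation with a nonlinear damper and boundary disturbance from one displacement measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a string whose controlled end is subject to an unknown continuous function of the state and to an arbitrary bounded disturbance. The other end carries a spring and a damper, both possibly destabilizing. For the linear laws treated by Zhou and Weiss, neither end displacement alone suffices for stabilization. We show that nonlinearity of the damper can replace the second sensor. A single controller, which measures only the displacement of the controlled end and draws one random number, brings each finite-energy state to zero by time 9 with probability one. It knows neither the spring constant nor the damping law. It works for all nonlinear laws satisfying a well-posedness condition, with two exceptions: one critical spring constant and, in the absence of a spring, laws that are linear plus periodic. We assume that the measurement is exact, that the estimated disturbance is cancelled without delay, and that the external disturbance does not depend on the random number. Under the same assumptions we determine all spring–damper pairs for which this sensor permits exponential stabilization. For a family of anti-stable laws we prove that no deterministic controller achieves it.

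## 1. Introduction

The plant studied in this paper is

$$
\begin{cases}
w_{tt}(x,t)=w_{xx}(x,t), & 0<x<1,\ t>0,\\
w_x(0,t)=-q\,w(0,t)+h(w_t(0,t)),\\
w_x(1,t)=u(t)+f(w(\cdot,t),w_t(\cdot,t))+d(t),\\
y(t)=w(1,t).
\end{cases}\tag{1.1}
$$

Its state $X(t)=(w(\cdot,t),w_t(\cdot,t))$ lies in the real space $\mathbb H=H^1(0,1)\times L^2(0,1)$ and starts from an unknown $X_0$. The control is $u$, and $y$ is the only measurement. The internal uncertainty $f:\mathbb H\to\mathbb R$ is continuous, the external disturbance $d$ belongs to $L^\infty(0,\infty)$, and no bound is known for either. We write

$$F(t)=f(X(t))+d(t)$$

for the total disturbance. Throughout, $q\in\mathbb R$, the function $h:\mathbb R\to\mathbb R$ is continuous with $h(0)=0$, and $\Phi(v)=v+h(v)$ satisfies

$$|\Phi(v)-\Phi(\bar v)|\ge m|v-\bar v|\qquad(v,\bar v\in\mathbb R)\tag{1.2}$$

for some $m>0$. Thus $\Phi$ is a homeomorphism of $\mathbb R$ with a Lipschitz inverse $V$, which makes the reflection at $x=0$ well posed. An example is the van der Pol law $h(v)=-\alpha v+\beta v^3$ with $0<\alpha<1$ and $\beta>0$.

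By a *controller* we mean a causal rule

$$u(t)=K\big(t,\theta,u|_{(0,t)},y|_{[0,t]}\big)\quad\text{for a.e. }t,$$

where $\theta$ is a random variable drawn at time zero. It is *deterministic* if it does not use $\theta$. A controller *stabilizes* (1.1) if the following holds for each fixed $(f,d,X_0)$ and almost every $\theta$: the closed loop has a solution on $[0,\infty)$, unique on every interval $[0,T]$, and $X(t)\to0$. It stabilizes *exponentially* if moreover $\|X(t)\|\le Me^{-\mu t}$, where $\mu>0$ depends only on $(q,h)$ and $M$ may depend on all the data and on $\theta$. Note that the signal $f(X(t))$ is free to react to $\theta$ through the state.

The number of measurements has been a main concern in the work on this problem. Guo and Guo (2013) rejected harmonic disturbances using two signals. For general disturbances, Guo and Jin (2015) and Feng and Guo (2017) obtained asymptotic stability by active disturbance rejection control, using three signals. Zhou and Weiss (2017, 2018), whose work is our starting point, treated the negative spring ($h=0$, $q>0$) and the linear negative damper. They obtained exponential stability from $w(0,t)$ and $w(1,t)$, and described this set of measurements as minimal. Recently Humaloja and Paunonen (2026) extended the method to abstract boundary control systems. The last three designs estimate the disturbance through a stable inverse system. For finite-dimensional linear plants, stability of the zero dynamics is indeed necessary for observing the state under an unknown input (Hautus, 1983). With the output $w(1,t)$ alone, the zero dynamics of (1.1) is a string clamped at $x=1$, which can be exponentially unstable.

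We show that this obstruction disappears, with few exceptions, when the damper is nonlinear. Let $\mathcal N$ be the set of pairs $(q,h)$ such that

- $h$ is not linear and $q\ne1$;
- if $q=0$, then $h$ is not the sum of a linear and a periodic function.

Our main result, Theorem 4.1, gives one controller that almost surely achieves $X(t)=0$ for $t\ge9$, for every $(q,h)\in\mathcal N$. For instance, an arbitrarily small friction term $\epsilon\tanh v$ moves the negative damper, and the negative spring with $q\neq1$, into $\mathcal N$. Theorem 5.1 lists all pairs for which the measurement $w(1,t)$ is insufficient. Theorem 5.2 shows that randomness cannot in general be dropped.

The mechanism is as follows. The sensor reveals the sum of $F$ and the wave arriving from $x=0$. If the damper is nonlinear, the echo of a short pulse depends on the wave on which the pulse travels. The total disturbance cannot imitate this echo when the pulse is sent at a random time, because $f(X(t))$ is continuous and almost every time is a Lebesgue point of $d$.

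Several ingredients have antecedents. Combes et al. (2016) inject a fast periodic signal into a finite-dimensional nonlinear system to create approximate "virtual measurements"; this is the closest earlier idea. Random inputs were used against arbitrary noise in linear regression by Granichin (2004). That nonlinearity can help in inverse problems for waves is known from Kurylev et al. (2018). The description of a boundary law by a reflection map appears in Chen et al. (1998) and Chitour et al. (2021). Our final steering step is the standard flatness construction, as in Sagert et al. (2013). The new points are the exact recovery of the state and of the law $(q,h)$ under an arbitrary total disturbance, and the classification.

The main controller is idealized. Like that of Zhou and Weiss (2018, Remark 2.2), its estimator is not proper, and the estimate is cancelled without delay. In addition, it evaluates limits of exact data, and its probing signal is small in $L^2$ but unbounded. Theorem 6.1 gives a weaker result that avoids these idealizations.

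Section 2 constructs the disturbance estimator and the probing signal. Section 3 gives the observer and the controller, and Section 4 treats the closed loop. Section 5 contains the classification and the impossibility results, and Section 6 the design with a finite sampling rate.

## 2. Disturbance estimator design

Solutions of (1.1) are finite-energy solutions with $u\in L^2_{loc}$. They have the form

$$(w_t+w_x)(x,t)=A(t+x-1),\qquad (w_t-w_x)(x,t)=B(t-x+1)\tag{2.1}$$

with $A,B\in L^2_{loc}$, and the boundary conditions hold for a.e. $t$. The initial state gives $A$ on $(-1,0)$ and $B$ on $(0,1)$. Put

$$\xi(t)=w(0,t),\qquad v=\dot\xi,\qquad S=\Phi(v).$$

The boundary condition at $x=0$ becomes

$$S(t)=A(t-1)+q\xi(t),\qquad \dot\xi(t)=V(S(t)),\qquad B(t+1)=2v(t)-A(t-1).\tag{2.2}$$

At $x=1$ we have

$$A+B=2\dot y,\qquad G:=\dot y-u=B+F.\tag{2.3}$$

D'Alembert's formula, with the roles of $x$ and $t$ exchanged, gives for $t\ge x$

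$$w(x,t)=\frac{\xi(t+x)+\xi(t-x)}2+\frac12\int_{t-x}^{t+x}\big[h(v(s))-q\xi(s)\big]\,ds.\tag{2.4}$$

**Lemma 2.1.** *For each $X_0\in\mathbb H$ and $a\in L^2_{loc}[0,\infty)$ there is a unique solution $(w,u)$ of (1.1) with $\dot y=a$. Its state is continuous in $\mathbb H$ and does not depend on $f$ or $d$. The function $B_0=B|_{(0,2)}$ depends only on $(q,h,X_0)$. Moreover,*

$$\sup_{t\le T}\|X(t)\|+\|\xi\|_{H^1(0,T+1)}\le C(T,q,m)\big(\|X_0\|+\|a\|_{L^2(0,T)}\big).$$

**Proof.** Suppose that $A$ is known on $(-1,n)$, as it is for $n=0$. The equation $\dot\xi=V(A(t-1)+q\xi)$ is globally Lipschitz in $\xi$, so it determines $\xi\in H^1(0,n+1)$. Then (2.2) gives $B$ on $(0,n+2)$, and $A=2a-B$ extends $A$ to $(-1,n+2)$. The first step produces $B_0$ without using $a$. By induction we obtain $A$, $B$ and $\xi$, and hence $w$. By (2.3), $u=a-B-F$.

The state is continuous because translations are continuous in $L^2$. The estimate follows from $|V(s)|\le|s|/m$ and Gronwall's inequality. □

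We regard the whole signal $G=B+F$ as a disturbance. Its estimator is

$$\widehat G(t)=\lim_{n\to\infty}n\Big[y(t)-y(t-\tfrac1n)-\int_{t-1/n}^t u(s)\,ds\Big],$$

with the value $0$ where the limit does not exist. This rule is causal, and $\widehat G=G$ a.e. along every solution. Therefore the feedback

$$u(t)=a(t)-\widehat G(t)\tag{2.5}$$

is equivalent to $\dot y=a$. It remains to choose the command $a$ so that $B$ can be separated from $F$.

Identify $\mathbb T=\mathbb R/2\mathbb Z$ with $[0,2)$, and put $t_k=k\sqrt2 \bmod 2$ for $k\ge1$.

**Lemma 2.2.** *For every $\varepsilon>0$ there is $p=(p_1,p_2)\in L^2(\mathbb T;\mathbb R^2)$ with $\|p\|<\varepsilon$ and the following property. For all $k\ge1$ and $c\in\mathbb Q^2$ there are positive numbers $\ell_n=\ell_n(k,c)\to0$ such that*

$$\frac1{\ell_n}\int_{t_k}^{t_k+\ell_n}|p(t)-c|\,dt\to0 .$$

**Proof.** Fix $k,c,n$. Consider the set of those $p$ for which the mean of $|p-c|$ over $[t_k,t_k+\ell]$ is less than $1/n$ for some $\ell\in(0,1/n)$. This set is open in $L^2$. It is dense, since any $p$ may be redefined to equal $c$ on a very short interval. By Baire's theorem the intersection of these countably many sets is dense. □

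Fix such a $p$ and such sequences $\ell_n(k,c)$. Let $\theta$ be uniformly distributed on $\mathbb T$. On the time interval $(0,6)$ we apply the command

$$2a(t)=p_1(t-\theta),\qquad 2a(t+2)=p_2(t-\theta),\qquad a(t+4)=0\qquad(0<t<2).\tag{2.6}$$

Put $\tau_k=t_k+\theta \bmod 2$. We call $(q,h,f,d,X_0)$ a *scenario*. It is *$\theta$-regular* if it has the following two properties, where functions are given their Lebesgue values at Lebesgue points.

**(R1)** Every $\tau_k$ lies in $(0,2)$ and is a Lebesgue point of $B_0$, $d(\cdot+2)$ and $d(\cdot+4)$.

**(R2)** For every bounded continuous $\Psi:[0,2]\times\mathbb R\to\mathbb R$,

$$\frac1n\sum_{k=1}^n\Psi(\tau_k,B_0(\tau_k))\to\frac12\int_0^2\Psi(t,B_0(t))\,dt .$$

**Lemma 2.3.** *Each scenario is $\theta$-regular for almost every $\theta$.*

**Proof.** Neither $B_0$ nor $d$ depends on $\theta$, and each $\tau_k$ is uniformly distributed. So (R1) follows from Lebesgue's differentiation theorem.

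Rotation of $\mathbb T$ by $\sqrt2$ is ergodic. By Birkhoff's theorem, for almost every $\theta$ the limit in (R2) holds for all $\Psi$ in a countable dense subset of $C_0([0,2]\times\mathbb R)$. The empirical measures of the points $(\tau_k,B_0(\tau_k))$ then converge vaguely to a probability measure. Hence they converge weakly, which is (R2). □

The exceptional set does not depend on $\Psi$, so (R2) may be applied to functions $\Psi$ that depend on $\theta$.

We next describe the echoes. Let $\xi$ be the trace produced by (2.6). For $t\in(0,2)$ and $c=(c_1,c_2)\in\mathbb R^2$ define

$$
\begin{aligned}
b_1&=q\xi(t+1)-B_0(t), &\qquad \beta_1&=2V(c_1+b_1)-c_1+B_0(t),\\
b_2&=q\xi(t+3)-\beta_1, & \beta_2&=2V(c_2+b_2)-c_2+\beta_1 .
\end{aligned}
$$

Here $b_1$ does not depend on $c$, and $b_2$ does not depend on $c_2$. By (2.2), (2.3) and (2.6), for $i=1,2$ and a.e. $t\in(0,2)$,

$$S(t+2i-1)=c_i+b_i(t,c),\qquad B(t+2i)=\beta_i(t,c)\qquad\text{when }c=p(t-\theta).\tag{2.7}$$

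Define the *echo profiles*

$$E_i(t,c)=V(c_i+b_i(t,c))-V(b_i(t,c)),\qquad i=1,2 .$$

**Lemma 2.4.** *Apply (2.5) and (2.6) in a $\theta$-regular scenario.*

*(i) The values $E_i(t,c)$, for a.e. $t$ and all $c$, are determined by $\theta$ and $G|_{(2,6)}$, through formulas that do not involve the scenario.*

*(ii) The essential range of $t\mapsto v(t+3)-v(t+1)$ on $(0,2)$ is $\mathbb R$.*

**Proof.** Fix $k\geq 1$ and $c\in\mathbb Q^2$, and let $I_n=[\tau_k,\tau_k+\ell_n(k,c)]$. On these intervals $p(t-\theta)$ converges in mean to $c$. By (R1), $B_0(t)$ and $d(t+2i)$ converge in mean to their values at $t=\tau_k$. The functions $\xi$ and $f(X(\cdot))$ are continuous. Finally, $b_i$ and $\beta_i$ are globally Lipschitz functions of $(c,B_0(t),\xi(t+1),\xi(t+3))$. It follows from (2.3) and (2.7) that

$$\Gamma_i(k,c):=\lim_{n\to\infty}\frac1{|I_n|}\int_{I_n}G(t+2i)\,dt=\beta_i(\tau_k,c)+F(\tau_k+2i).$$

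The last term does not depend on $c$, so subtraction removes it:

$$
\begin{aligned}
2E_1(\tau_k,c)&=\Gamma_1(k,c)-\Gamma_1(k,(0,c_2))+c_1,\\
2E_2(\tau_k,c)&=\Gamma_2(k,c)-\Gamma_2(k,(c_1,0))+c_2 .
\end{aligned}
$$

For fixed $c$, $E_i(t,c)$ is a continuous function of $(t,B_0(t))$, bounded by $|c_i|/m$. Thus (R2) gives

$$\int_0^2\varphi(t)E_i(t,c)\,dt=\lim_{n\to\infty}\frac2n\sum_{k=1}^n\varphi(\tau_k)E_i(\tau_k,c)\qquad(\varphi\in C[0,2]).$$

This determines $E_i(t,c)$ for a.e. $t$ and all rational $c$. Continuity in $c$ proves (i).

In the same way, $v(t+3)-v(t+1)$ converges in mean on $I_n$ to

$$V(c_2+b_2(\tau_k,c))-V(c_1+b_1(\tau_k,c)).$$

This number therefore belongs to the essential range. As $c_2$ runs through $\mathbb Q$, these numbers form a dense set, because $V$ is a homeomorphism. The essential range is closed, so (ii) follows. □

## 3. Controller and observer design

Each echo profile is a translate of the graph of the unknown function $V$. The next lemma shows that the profiles, together with the wave equation, leave no ambiguity.

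**Lemma 3.1.** *Consider two $\theta$-regular scenarios whose pairs $(q,h)$ and $(\bar q,\bar h)$ belong to $\mathcal N$. Suppose that under (2.5) and (2.6) they have the same $y(0)$ and the same $G|_{(2,6)}$. Then $\bar q=q$, $\bar h=h$, and $\bar\xi=\xi$ on $[1,7]$.*

**Proof.** Bars refer to the second scenario. By Lemma 2.4, $\bar E_i(t,\cdot)=E_i(t,\cdot)$ for a.e. $t$.

*Step 1: the laws agree up to a translation.* The equality for $i=1$ at a single $t$ gives constants $\sigma,\gamma$ with

$$\bar V(s)=V(s+\sigma)-\gamma\qquad(s\in\mathbb R).\tag{3.1}$$

Let

$$\Pi=\{P\in\mathbb R:\ V(\cdot+P)-V\text{ is constant}\}.$$

This is a closed subgroup of $\mathbb R$ on which $V$ is additive. If $\Pi=\mathbb R$, then $V$, and hence $h$, would be linear. So $\Pi=P_0\mathbb Z$ with $P_0\ge0$. Since $V$ is injective, there is $\kappa\ne0$ such that

$$V(s+P)=V(s)+\kappa P\qquad(s\in\mathbb R,\ P\in\Pi).\tag{3.2}$$

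If $P_0>0$, then $\Phi(v+\kappa P_0)=\Phi(v)+P_0$, so $h$ is linear plus periodic. By the definition of $\mathcal N$, we therefore have $\Pi=\{0\}$ when $q=0$.

*Step 2: the traces agree up to a constant and a lattice.* By (3.1) and $\bar E_i=E_i$, the difference $V(c_i+\bar b_i+\sigma)-V(c_i+b_i)$ does not depend on $c_i$. Hence $\bar b_i+\sigma-b_i\in\Pi$ for a.e. $t$ and all $c$. Take $c=p(t-\theta)$ and use (2.7), (3.1) and (3.2). We obtain, a.e. on $(1,5)$,

$$N:=\bar S+\sigma-S\in\Pi,\qquad e:=\bar v-v=\kappa N-\gamma .\tag{3.3}$$

*Step 3: the springs agree.* Write $\Delta g(t)=g(t+1)-g(t-1)$ for $2<t<4$. From $2a=A+B$ and (2.2),

$$2a(t)=\Delta S(t)+2v(t-1)-q\int_{t-1}^{t+1}v(s)\,ds .$$

The command $a$ is the same in both scenarios, so

$$\Delta N(t)+2e(t-1)=\int_{t-1}^{t+1}(\bar q\bar v-qv)\,ds .\tag{3.4}$$

By (3.3), the left side takes only countably many values outside a null set. The right side is absolutely continuous, and the derivative of an absolutely continuous function vanishes a.e. on each level set. Hence this derivative vanishes a.e., that is, $\bar q\,\Delta\bar v=q\,\Delta v$. Since $\Delta\bar v=\Delta v+\kappa\Delta N$,

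$$(q-\bar q)\,\Delta v=\bar q\kappa\,\Delta N\in\bar q\kappa\,\Pi\quad\text{a.e.}\tag{3.5}$$

The set on the right is closed and discrete, whereas $\Delta v$ has essential range $\mathbb R$ by Lemma 2.4(ii). Therefore $\bar q=q$.

*Step 4: the velocities and the laws agree.* If $q\ne0$, then (3.5) gives $\Delta N=0$. If $q=0$, then $N=0$ by Step 1. In both cases $\Delta N=\Delta e=0$, and (3.4) becomes

$$2e(t-1)=q\int_{t-1}^{t+1}e(s)\,ds .$$

The right side is constant. So $e$ equals a constant $e_0$ on $(1,3)$, and then on $(1,5)$ because $\Delta e=0$. Now $e_0=qe_0$ and $q\ne1$ give $e_0=0$.

Thus $\bar v=v$ on $(1,5)$, and $N=\gamma/\kappa$ is a constant element of $\Pi$. By (3.1) and (3.2), $\bar V(s)=V(s+\sigma-N)$. Since $\bar V(0)=V(0)=0$ and $V$ is injective, $\sigma=N$. Hence $\bar V=V$ and $\bar h=h$.

*Step 5: the displacements agree.* On $[1,5]$ the difference $\bar\xi-\xi$ is a constant $\xi_*$. Formula (2.4) at $(x,t)=(1,3)$ gives $0=\bar y(3)-y(3)=(1-q)\xi_*$, so $\xi_*=0$. By (2.2), $\bar A=A$ on $(0,4)$ and $\bar B=B$ on $(2,6)$. Then (2.3) gives $\bar A=A$ on $(4,6)$. Uniqueness for the differential equation in (2.2) yields $\bar\xi=\xi$ on $[5,7]$. □

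**The observer.** At time $6$, consider all $\theta$-regular scenarios with pair in $\mathcal N$ that reproduce the recorded $y(0)$ and $\widehat G|_{(2,6)}$. By Lemma 3.1 they share one triple $(q,h,\xi|_{[1,7]})$. The observer returns this triple, which we denote by $(\widehat q,\widehat h,\widehat\xi)$. If no such scenario exists, we put $a=0$ for $t>6$.

**The controller.** Extend $\widehat\xi$ by

$$\widehat\xi(t)=(8-t)\,\widehat\xi(7)\quad(7\le t\le8),\qquad \widehat\xi(t)=0\quad(t\ge8).\tag{3.6}$$

For $t\ge2$, define $\widehat w$ by (2.4) with $(\widehat q,\widehat h,\widehat\xi)$ in place of $(q,h,\xi)$. The controller is the feedback (2.5), with the command (2.6) on $(0,6)$ and

$$a(t)=\widehat w_t(1,t)\qquad(t>6).\tag{3.7}$$

It does not depend on $q,h,m,f,d$ or $X_0$.

## 4. Well-posedness and finite-time stability of the closed-loop system

**Theorem 4.1.** *Fix $\varepsilon>0$ and use the controller (2.5), (2.6), (3.7). Let $(q,h)\in\mathcal N$ satisfy (1.2), let $f:\mathbb H\to\mathbb R$ be continuous, and let $d\in L^\infty(0,\infty)$ and $X_0\in\mathbb H$. Then, for almost every $\theta$, the closed loop has a solution $X\in C([0,\infty);\mathbb H)$, unique on every interval $[0,T]$. The observer returns $\widehat q=q$ and $\widehat h=h$, and*

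$$X(t)=0\quad\text{for all }t\ge9,\qquad u(t)=-F(t)\quad\text{for a.e. }t\ge9 .$$

*Moreover, with $\rho=\|X_0\|+\varepsilon$ and a constant $C$ depending only on $q$ and $m$,*

$$\sup_{t\ge0}\|X(t)\|\le C\Big(\rho+\max_{|v|\le C\rho}|h(v)|\Big).\tag{4.1}$$

**Proof.** By Lemma 2.3 we may assume that the scenario is $\theta$-regular. Since (2.5) is equivalent to $\dot y=a$, Lemma 2.1 gives existence and uniqueness up to time $6$. The true scenario reproduces its own data, so the observer returns the true triple.

By (2.2), $h(v)=A(\cdot-1)+q\xi-v$ belongs to $L^2(1,7)$. Hence $\widehat w$ is a finite-energy solution of the wave equation for $t\ge2$, it satisfies the boundary condition at $x=0$, and the command (3.7) is in $L^2$. Lemma 2.1 now gives existence and uniqueness for all times.

By (2.4), $\widehat w=w$ for $2\le t\le6$. For $t>6$ both functions have velocity $a$ at $x=1$. The uniqueness in Lemma 2.1, applied from time $6$, shows that $w=\widehat w$ for all $t\ge2$. If $t\ge9$, then $t-x\ge8$ for all $x\in[0,1]$. So (2.4), (3.6) and $h(0)=0$ give $X(t)=0$. Consequently $u+F=w_x(1,\cdot)=0$ for $t\geq 9$.

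For $t\le6$, (4.1) follows from Lemma 2.1. The same lemma and (2.2) bound $\|\xi\|_{H^1(0,7)}$ and $\|h(v)\|_{L^2(0,7)}$ by $C\rho$. On $(7,8)$ we have $|v|=|\xi(7)|\le C\rho$. Inserting these bounds in (2.4) proves (4.1) for $t\ge6$. □

The bound (4.1) does not involve $f$ or $d$, and it tends to zero with $\|X_0\|+\varepsilon$. If $h$ is Lipschitz, it is linear in this quantity.

## 5. The exceptional laws and the need for randomness

### 5.1 When one measurement is enough

In this subsection the designer may know $(q,h)$. When $q=0$ we use the reflection map $R(s)=2V(s)-s$, for which (2.2) reads

$$B(t+2)=R(A(t)).\tag{5.1}$$

**Theorem 5.1.** *Assume (1.2). No controller stabilizes (1.1) in any of the following cases:*

*(a) $q=1$;*

*(b) $h(v)=\lambda v$, where $\lambda\le0$ or $q>1$;*

*(c) $q=0$ and $h$ is periodic.*

*In every other case there is a controller that stabilizes (1.1) exponentially.*

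**Proof.** *Impossibility.* In each case we find a solution $z$ of the wave equation with $z(1,t)=0$ whose state $Z(t)$ does not tend to zero. We also find two scenarios such that $w\mapsto w+z$ maps solutions of the first to solutions of the second, with the same $u$ and $y$. For every $\theta$ this map preserves closed-loop solutions, so the two states cannot both tend to zero.

In case (a), take $z=1-x$ and $f=0$, with the disturbances $0$ and $-1$.

In case (c), let $P>0$ be a period of $h$. Let $\zeta$ be a triangular wave with slopes $\pm P$ and $\zeta(t+2)=-\zeta(t)$. Put $z=\frac12[\zeta(t+x)+\zeta(t-x)]$. Then $z(1,t)=0$, $z_x(0,t)=0$ and $z_t(0,t)=\pm P$. Take $f=0$, with the disturbances $0$ and $z_x(1,t)=\dot\zeta(t+1)$.

In case (b), we claim that

$$s\cosh s+(\lambda s-q)\sinh s=0\tag{5.2}$$

has a root $s\ne0$ with $\operatorname{Re}s\ge0$.

- If $\lambda>0$ and $q>1$, the intermediate value theorem gives $s>0$ with $s\coth s+\lambda s=q$.
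- If $\lambda=0$, take $s=i\omega$, where $\omega\in(\pi,2\pi)$ and $\omega\cot\omega=q$.
- If $\lambda<0$, then $\lambda\ne-1$ by (1.2). For large $|s|$, (5.2) has the form $e^{2s}=-r+O(1/|s|)$, where $r=(1-\lambda)/(1+\lambda)$ satisfies $|r|>1$. Rouché's theorem gives roots whose real parts tend to $\frac12\log|r|>0$.

Put $z=\operatorname{Re}\big[e^{st}\sinh(s(1-x))\big]$. By (5.2) it satisfies the boundary condition at $x=0$. Its states lie in a subspace of $\mathbb H$ of dimension at most two, consisting of smooth pairs. Extend the functional $(\phi,\psi)\mapsto\phi'(1)$ from this subspace to a bounded linear functional $f$ on $\mathbb H$. With this $f$ and $d=0$ the plant is linear, and $z$ solves it with $u=y=0$. Take the initial states $0$ and $Z(0)$.

*Stabilization.* Theorem 4.1 covers $\mathcal N$. Two families remain.

*First family: $h(v)=\lambda v$ with $\lambda>0$ and $q<1$.* Use (2.5) with $a=-y(0)$ on $(0,1)$ and $a=0$ afterwards. Then $y=0$ for $t\ge1$, so that $\xi^2\le\int_0^1w_x^2\,dx$. Hence

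$$\mathcal E(t)=\frac12\int_0^1(w_t^2+w_x^2)\,dx-\frac q2\,\xi(t)^2$$

is equivalent to $\|X(t)\|^2$, and $\dot{\mathcal E}=-\lambda v^2$. For $t\ge2$, (2.4) at $x=1$ gives $|(1-q)\xi(t)|\le C\|v\|_{L^2(t-1,t+1)}$. Using (2.4) again,

$$\mathcal E(t+1)\le\mathcal E(t)\le C'\|v\|^2_{L^2(t-1,t+1)}=\frac{C'}{\lambda}\big(\mathcal E(t-1)-\mathcal E(t+1)\big).$$

This implies exponential decay.

*Second family: $q=0$, and $h(v)-\lambda v$ is periodic and nonconstant for some $\lambda\ne0$.* Here $\lambda\neq-1$ by (1.2), and (3.2) holds with $P_0>0$ and $\kappa=1/(1+\lambda)$. Thus

$$R(s+P)=R(s)+rP\quad(P\in\Pi),\qquad r=\frac{1-\lambda}{1+\lambda},\qquad |r|\ne1 .$$

Apply (2.5) and (2.6), and assume that the scenario is $\theta$-regular. Since $V$ is known and $b_1=-B_0$, the profile $E_1$ determines $B_0$ modulo $\Pi$. For $0<t<2$, let $\widehat B(t)$ be the element of $B_0(t)+\Pi$ in $[G(t),G(t)+P_0)$. Then $\nu=B_0-\widehat B$ is measurable and $\Pi$-valued. It is essentially bounded, because $F$ is essentially bounded on $(0,2)$.

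Continue $\widehat B$ by $\widehat B(t+2)=R(2a(t)-\widehat B(t))$. For every command $a$, (5.1) gives

$$B=\widehat B+\nu^\sharp,\qquad\text{where }\ \nu^\sharp(t+2j)=(-r)^j\nu(t)\quad(0<t<2,\ j\ge0).$$

A *guess* is a bounded measurable function $\nu_*:(0,2)\to\Pi$. Given a guess, the controller can compute $B_*=\widehat B+\nu_*^\sharp$ two time units ahead, and $B_*$ obeys the same recursion as $\widehat B$. To *steer from time $T$* means to apply

$$2a=B_*+k\,\mathbf 1_{(T,T+1)}\quad(t>T),\qquad V(k)=-y(T)-\frac12\int_T^{T+2}B_*\,dt .$$

Then $B_*=R(k)$ on $(T+2,T+3)$ and $B_*=0$ afterwards. Since $k+R(k)=2V(k)$, we obtain

$$y=0,\qquad B=-A=(\nu-\nu_*)^\sharp\qquad\text{for }t>T+3.\tag{5.3}$$

If $|r|<1$, steer from time $6$ with $\nu_*=0$. By (5.3) the state decays exponentially.

Let $|r|>1$. Denote by $[g]_j$ the distance in $L^\infty(2j,2j+4)$ from $g$ to $C[2j,2j+4]$. This is a seminorm. Every guess $\nu_*$ that is not a.e. zero satisfies

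$$[\nu_*^\sharp]_j\ge c_*|r|^j,\qquad c_*=\tfrac12P_0\min(1,|1+r|)>0.\tag{5.4}$$

Indeed, on $(2j,2j+2)$ the function $\nu_*^\sharp$ takes values in a lattice of spacing $P_0|r|^j$. A continuous function at distance less than half this spacing from it never reaches a midpoint of the lattice, which forces $\nu_*$ to be constant. If $\nu_*$ is a nonzero constant, then $\nu_*^\sharp$ jumps by at least $P_0|1+r||r|^j$ at $2j+2$. This proves (5.4).

Consequently at most one guess passes the test

$$[G-\widehat B-\nu_*^\sharp]_j<\tfrac12c_*|r|^j .$$

The true $\nu$ passes it for all large $j$, because $G-\widehat B-\nu^\sharp=F$ and $[F]_j\le\|d\|_\infty$.

The controller performs the test at the times $2j+4$, $j\ge1$. It keeps $a=0$ until some guess passes, and it starts steering afresh whenever a guess other than the current one passes. After finitely many changes it steers with $\nu$. By (5.3) the state then vanishes in finite time. □

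Both plants of Zhou and Weiss fall under case (b).

### 5.2 Deterministic controllers

The next result applies, for example, to $q=0$ and $h(v)=-\frac12\tanh v$. This pair belongs to $\mathcal N$.

**Theorem 5.2.** *Let $q=0$ and $h\in C^1$, with $\sup|h'|<1$ and $h'(0)<0$. Let $D>0$. No deterministic controller stabilizes (1.1) exponentially, even if it is required to do so only for $f=0$ and $\|d\|_\infty\le D$.*

**Proof.** We have $R'=(1-h'(V))/(1+h'(V))$. So $1/L\le R'\le L$ for some $L\geq1$, and $R'(0)>1$. Choose $\eta\in(0,D/2]$ and $\Lambda>1$ such that $R'\ge\Lambda$ on $[-2\eta,2\eta]$.

Extend $A$ to $(-2,-1)$ by (5.1). Initial states then correspond bijectively to pairs $(A|_{(-2,0)},y(0))\in L^2\times\mathbb R$, and the plant becomes

$$A(t)+R(A(t-2))=2\dot y(t),\qquad u=A-\dot y-d .\tag{5.5}$$

Suppose that a controller as in the statement exists. Take a closed-loop solution whose disturbance is bounded by $D$ and vanishes after a time $T$. Let $0<\delta\le\eta$. Exponential decay gives $A\in L^2(0,\infty)$, so $A(s+2n)\to0$ for a.e. $s\in(0,2)$. Hence there are an integer $n_0\ge T/2$ and a set $\Omega\subset(0,2)$ of measure at least $1$ such that $|A(s+2n)|\le\eta$ for $s\in\Omega$ and $n\ge n_0$.

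Take an integer $M>n_0$ and put $T'=2M+2$. Define $g$ on $(-2,T')$ backwards in time, starting from $g(s+2M)=\eta\mathbf 1_\Omega(s)$, by

$$R\big(A(t-2)+g(t-2)\big)-R\big(A(t-2)\big)=-g(t).$$

Backward induction gives

$$|g(s+2n)|\le\eta\Lambda^{n-M}\quad(n_0\le n\le M),\qquad |g|\le L^{n_0+1}\eta\Lambda^{n_0-M}\quad\text{on }(-2,2n_0).$$

For large $M$ we thus have

$$|g|\le\delta\ \text{ on }(-2,T),\qquad |g|\le\eta\ \text{ on }(T,T'),\qquad \|A+g\|_{L^2(T'-2,T')}\ge\eta/2 .$$

The function $A+g$ solves (5.5) on $(0,T')$ with the disturbance $(d+g)\mathbf 1_{(0,T')}$ and with unchanged $u$ and $y$. By causality and uniqueness, it coincides up to time $T'$ with the closed-loop solution for the new initial state and the new disturbance.

Start from $X_0=0$, $d=0$, $T_0=0$, and repeat this construction with numbers $\delta_j$ of sum at most $\eta/8$. We obtain times $T_j\to\infty$. All the disturbances are bounded by $9\eta/8\le D$. On each bounded interval the corrections are summable in $L^\infty$, and $u,y$ eventually stop changing. The limit is therefore a closed-loop solution on $[0,\infty)$ with $\|d\|_\infty\le D$. For every $j\ge1$ it satisfies

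$$\|A\|_{L^2(T_j-2,T_j)}\ge\eta/2-\sqrt2\,\eta/8>\eta/4 .$$

Its state does not tend to zero, a contradiction. □

### 5.3 The sensor at the other end

**Proposition 5.3.** *Replace the measurement in (1.1) by $w(0,t)$. Then, whatever the pair $(q,h)$, no controller whose closed-loop states are measurable in $\theta$ stabilizes the system.*

**Proof.** Take $f=0$, $X_0=0$, and $d=d_j\in\{-1,1\}$ on $(j,j+1)$. We have $A=B+2(u+d)$. By (2.2), reversing $d_j$ with $u$ fixed changes neither $w(0,\cdot)$ nor $B$ up to time $j+1$. By uniqueness, the closed-loop control is then also unchanged up to time $j+1$, while $A$ changes by $\pm4$ on $(j,j+1)$.

We can thus choose $d_0,d_1,\dots$ successively so that $\|A\|_{L^2(j,j+1)}\ge2$ with probability at least $1/2$ for every $j$. Then $X(t)$ does not tend to zero in probability. □

## 6. A design with a finite sampling rate

Echoes can also be used without limits or exact cancellation, provided that $h$ is known and $d$ varies little between samples. The design below is deterministic and is close in spirit to Combes et al. (2016). It makes the velocity and the strain small, but it does not regulate the displacement.

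Let $q=0$ and $f=0$. Suppose that $R\in C^2$ has Lipschitz constant $L\ge1$, and that $|R''|\ge\mu>0$ on $[-2\rho,2\rho]$. For $h\in C^2$ with $h''(0)\ne0$ this holds for small $\rho$. If $h''$ never vanishes, it holds for every $\rho$, with $\mu$ depending on $\rho$.

Let $\ell=2/n$ for a positive integer $n$, and let $I_j=[j\ell,(j+1)\ell)$. Let $\chi$ equal $1$ on the first half of each $I_j$ and $-1$ on the second half. For $0<\delta\le\rho$ apply

$$u(t)=-\dot y(t)+\delta\chi(t)-\widehat d_j\qquad(t\in I_j).\tag{6.1}$$

The first term is a passive dashpot. Since $G=2\dot y-\delta\chi+\widehat d_j$, the means of $G$ over the two halves of $I_j$ can be computed from three samples of $y$. Denote the computed values by $G_j^+$ and $G_j^-$.

Put $Q(e)=R(e+\delta)-R(e-\delta)$ and $\widehat d_0=\dots=\widehat d_n=0$. For $j\ge n$, let $\widehat e_j$ minimize $|G_j^+-G_j^--Q(e)|$ over $|e|\le\rho$, and set

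$$\widehat d_{j+1}=G_j^+-R(\widehat e_j+\delta).\tag{6.2}$$

**Theorem 6.1.** *Under the assumptions above, suppose that $|d|\le\rho$ on $[0,2]$, that $|d(t)-d(t')|\le\omega$ whenever $|t-t'|\le\ell$, and that the samples of $y$ have errors at most $\omega\ell/8$. If*

$$\eta:=(3+L)\omega+\frac{2L(2+L)\omega}{\mu\delta}\le\rho,$$

*then, for every $X_0\in\mathbb H$, the solution under (6.1) and (6.2) satisfies*

$$\big\|\,|w_t(\cdot,t)|+|w_x(\cdot,t)|\,\big\|_{L^\infty(0,1)}\le L(\delta+\eta+\omega)\qquad(t\ge4+\ell).$$

*For $\delta=\sqrt\omega$ and small $\omega$, the bound is $O(\sqrt\omega)$, however large $d$ later becomes.*

**Proof.** On $I_j$ we have $A=\dot y+u+d=\delta\chi+d-\widehat d_j$. This determines the solution step by step. Put $e_j=d(j\ell)-\widehat d_j$, so that $|A-\delta\chi-e_j|\le\omega$ on $I_j$. For $j\ge n$, (2.3) and (5.1) give

$$\big|G_j^\pm-d(j\ell)-R(e_{j-n}\pm\delta)\big|\le(2+L)\omega .$$

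Suppose that $|e_{j-n}|\le\rho$. The choice of $\widehat e_j$ then gives $|Q(\widehat e_j)-Q(e_{j-n})|\le4(2+L)\omega$. Since $|Q'|\ge2\mu\delta$ on $[-\rho,\rho]$,

$$|\widehat e_j-e_{j-n}|\le\frac{2(2+L)\omega}{\mu\delta}.$$

By (6.2), $|e_{j+1}|\le\eta\le\rho$. We have $|e_j|\le\rho$ for $j\le n$, so induction gives $|e_j|\le\eta$ for all $j>n$. Hence $|A(t)|\le\delta+\eta+\omega$ for $t\ge2+\ell$. The conclusion follows from (2.1) and (5.1). □

## 7. Conclusion

For $(q,h)\in\mathcal N$, a randomly timed probe of arbitrarily small energy separates the state from an arbitrary total disturbance and identifies the law at the far end. One displacement measurement then gives almost sure stabilization in a fixed time, even when the zero dynamics is unstable. Under (1.2), this measurement fails exactly in the three cases of Theorem 5.1, which include the linear negative spring and the linear negative damper.

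The exact results need noise-free data and instantaneous cancellation. The best accuracy under measurement noise, and the case of a nonlinearity acting inside the domain, are not settled here.
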